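\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Uad}{U_{\mathrm{ad}}}
\newcommand{\Xad}{X_{\mathrm{ad}}}
\newcommand{\Sop}{\mathcal{S}}
\newcommand{\Bi}{\mathcal{B}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator{\clip}{clip}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{Inverse Optimal Control with Box Constraints:\\
Pure Multipliers without Constraint Qualifications}
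\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the recovery of finitely many weights of convex features in a
box-constrained linear control problem. Yu and Wang obtained C-stationarity for those
local minimizers that are limits of Scholtes relaxations with bounded multipliers. We
prove that every local minimizer has a \emph{pure} multiplier: the two multipliers of
the complementarity constraint have product zero almost everywhere. No constraint
qualification and no compactness of the control-to-state map are needed. Purity is a
stronger requirement on a multiplier than the M-stationarity condition, and the result
fails after time discretization. Its source is a bang-bang principle that turns any
C-multiplier into a pure one, so that C- and M-stationarity coincide for this problem.
Under a compactness condition satisfied by running and terminal state costs, pure
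multipliers with prescribed signs characterize B-stationarity exactly, and every limit
of Scholtes KKT points has a pure multiplier. A scalar example shows that the pointwise
conditions cannot be tightened.
\end{abstract}

\section{Introduction and Problem Formulation}

\subsection{Motivation}

An observed trajectory is often modelled as the minimizer of a cost
$x\cdot j(y)+\frac\sigma2\norm{u}^2$ with known convex features $j_1,\dots,j_n$ and
unknown weights $x\in\R^n_+$. Fitting $x$ to data is a bilevel problem. Control bounds
make it nonsmooth, and the difficulty is located on the \emph{biactive set} $\Bi$,
where a bound is active but its multiplier vanishes.

Optimality systems for this problem contain two functions: an adjoint control $w$ and a
multiplier $\xi$ for the bounds. At each time outside $\Bi$, one of them is zero. On
$\Bi$, Clarke (C-) stationarity requires only $\xi w\ge0$. Mordukhovich (M-)
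stationarity removes one of the two open quadrants where $\xi w>0$. For
finite-dimensional problems the other quadrant cannot be removed in general. We show
that here it can, because time is nonatomic and there are only finitely many weights.

\subsection{Related work and positioning}

\paragraph{Stationarity in inverse optimal control.}
We work in the setting of Yu and Wang \cite{YW}. Their Theorem~10 gives C-stationarity
of a local minimizer if it is a limit of local minimizers of Scholtes relaxations whose
KKT multipliers exist and are uniformly bounded. For the same lower-level objective,
with a compact control operator and a convex upper-level objective, C-stationarity of
all local minimizers had been obtained by Mehlitz and Wachsmuth \cite{MW}. Related
models are treated in \cite{DHMW,HW19}, and the question of M-stationarity is raised in
\cite[p.~642]{HW19}. Recent work includes a penalty method for a relaxed problem
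\cite{KMR}, and multiplier rules for a sparse lower level under an observability
condition or a null contact set \cite{CDJ}.

\paragraph{M-stationarity and its refinements.}
For finite-dimensional programs with complementarity constraints (MPCCs), see \cite{SS}
for stationarity concepts and \cite{Sch} for the Scholtes relaxation. Harder \cite{Har}
used the Poincar\'e--Miranda theorem to show that an M-multiplier can be chosen with an
additional prescribed sign at each biactive index. In Lebesgue spaces, Harder and
Wachsmuth \cite{HW21} proved M-stationarity under structural assumptions, such as
nonnegativity of an operator, by combining multipliers indexed by the subsets of $\Bi$.
Our oriented multipliers are their $A_\beta$-multipliers, and our oriented
C-multipliers are the analogue of Harder's. All of these conditions allow $\xi w>0$.

\paragraph{Bang-bang principles and repeated linearization.}
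Section~\ref{sec:bb} follows the extreme-point scheme of Lindenstrauss's proof of
Lyapunov's convexity theorem \cite{Lin}. Our set is not convex, so the linear algebra in
that proof is replaced by the Borsuk--Ulam theorem. The use of that theorem for moment
conditions is familiar from the Hobby--Rice theorem \cite{HR}. Bressan and Piccoli
\cite{BP} proved a related bang-bang property for concave differential inclusions. The
induction in Section~\ref{sec:main} uses repeated linearization in the spirit of
Nesterov \cite{Nes} and Gfrerer \cite{Gfr}.

\paragraph{Contribution relative to the literature.}
To our knowledge, neither the existence of multipliers with $\xi w=0$ nor the
equivalence of C- and M-stationarity was known for this problem, even with a compact
control operator. Both statements are false for finite-dimensional MPCCs.

\subsection{Contributions}
\begin{enumerate}[label=\textup{(C\arabic*)}]
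\item \textbf{Pure multipliers.} Under the standing assumptions alone, every local
minimizer has a multiplier with $\xi w=0$ a.e.\ (Theorem~\ref{thm:main}(b)). This
removes the approximation and boundedness hypotheses of \cite[Theorem~10]{YW} and
turns its inequality $\xi w\ge0$ into an equality.

\item \textbf{Collapse of the hierarchy.} At any feasible point, a C-multiplier can be
replaced by a pure one (Theorem~\ref{thm:main}(a)).

\item \textbf{An exact first-order condition.} Under the compactness condition
\eqref{eq:K}, a point has no first-order descent direction if and only if, for every
measurable $E\subset\Bi$, it has a pure multiplier with the signs prescribed by $E$
(Theorem~\ref{thm:main}(c)). This excludes points that M-stationarity accepts.

\item \textbf{Relaxation limits.} Under \eqref{eq:K}, every limit of Scholtes KKT
points has a pure multiplier. Neither minimality nor a multiplier bound is assumed
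(Theorem~\ref{thm:scholtes}).

\item \textbf{Sharpness.} In (C3) the pair $(w,\xi)$ is confined to three half-axes. A
scalar example needs all three, and shows that (C1) and (C2) fail on time grids
(Proposition~\ref{prop:example}).
\end{enumerate}

Section~\ref{sec:lower} computes directional derivatives. Section~\ref{sec:bb} proves
the bang-bang principle. Section~\ref{sec:main} contains the main theorem, the
relaxation result and the example. The classical theorems we use are stated in the
appendix.

\subsection{Functional setting}
Let $Y=H^1(0,T;\R^d)$ and $U=L^2(0,T;\R^m)$, both identified with their duals. We view
$U$ as the scalar space $L^2(\Omega)$, where $\Omega=(0,T)\times\{1,\dots,m\}$ carries
its natural nonatomic measure. Pointwise relations hold a.e.\ in $\Omega$. We write
$s^\pm=\max\{\pm s,0\}$, and $\chi_A$ is the characteristic function of $A$. For
$u_a\le u_b$ in $L^\infty(\Omega)$, let $\Uad=\{u\in U:u_a\le u\le u_b\}$. The solution
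of the linear system $\dot y=A_0y+B_0u$, $y(0)=y_0$, is written $\Sop u=y^0+Su$, with
$S\in\Lc(U,Y)$. The operator $S$ is in general not compact.

\subsection{Standing assumptions}

\begin{assumption}[Lower level]\label{ass:low}
The set $\Xad\subset\R^n_+$ is nonempty, compact and convex, the features
$j_1,\dots,j_n:Y\to\R$ are convex and of class $C^2$, and $\sigma>0$.
\end{assumption}

\begin{assumption}[Upper level]\label{ass:up}
The function $F$ is of class $C^1$ near $\Xad\times Y\times U$.
\end{assumption}

Both follow from Assumptions~1--4 of \cite{YW}, in the form used there for stationarity.
The inverse problem is
\begin{equation}\tag{IOC}\label{eq:IOC}
 \min\{F(x,y,u):\ x\in\Xad,\ y=\Sop u,\ u\text{ solves }\eqref{eq:P}\},
\end{equation}
with the lower level
\begin{equation}\tag{$P(x)$}\label{eq:P}
 \min_{u\in\Uad}\ x\cdot j(\Sop u)+\frac\sigma2\norm{u}^2 .
\end{equation}

\section{Lower-Level Stability and Directional Sensitivity}\label{sec:lower}

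\subsection{Reduced problem}
For $x\in\Xad$, the objective of \eqref{eq:P} is $\sigma$-strongly convex. Its gradient
\[
 \Gamma(x,u)=S^*j'(\Sop u)^*x+\sigma u
\]
is a $C^1$ map of $(x,u)$. Thus \eqref{eq:P} has a unique solution $u_x$, characterized
by $-\Gamma(x,u_x)\in N_{\Uad}(u_x)$. Put $J(x)=F(x,\Sop u_x,u_x)$.

From now on we fix $\bar x\in\Xad$ and write $\bar u=u_{\bar x}$, $\bar y=\Sop\bar u$
and $\bar\lambda=-\Gamma(\bar x,\bar u)$. With all derivatives taken at this point, let
\begin{equation}\label{eq:data}
 H=\Gamma_u=\sigma I+S^*\bigl(\bar x\cdot j''(\bar y)\bigr)S,\quad
 Q=\Gamma_x=S^*j'(\bar y)^*,\quad r=F_x,\quad g=S^*F_y+F_u .
\end{equation}
The operator $H$ is self-adjoint and $H\ge\sigma I$. The inactive, strongly active and
biactive sets are
\[
 I^0=\{u_a<\bar u<u_b\},\qquad I^s=\{\bar\lambda\ne0\}\cup\{u_a=u_b\},\qquad
 \Bi=\Omega\setminus(I^0\cup I^s).
\]
To treat both bounds at once, let $\varsigma=-1$ on $\Bi\cap\{\bar u=u_b\}$ and
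$\varsigma=1$ elsewhere. The tangent cone to $\Xad$ at $\bar x$ is denoted by $\Cc$.

\begin{lemma}[Stability]\label{lem:stab}
For $x\in\Xad$ and $u\in\Uad$,
\[
 \sigma\norm{u-\bar u}^2\le\inner{\Gamma(x,u)}{u-\bar u}
 +\norm{Q}\,|x-\bar x|\,\norm{u-\bar u}.
\]
In particular, $\norm{u_x-\bar u}\le\sigma^{-1}\norm Q\,|x-\bar x|$.
\end{lemma}

\begin{proof}
Strong convexity gives
$\sigma\norm{u-\bar u}^2\le\inner{\Gamma(x,u)-\Gamma(x,\bar u)}{u-\bar u}$. Insert
$\Gamma(x,\bar u)=-\bar\lambda+Q(x-\bar x)$ and use
$\inner{\bar\lambda}{u-\bar u}\le0$. For the last claim, note that
$\inner{\Gamma(x,u_x)}{u_x-\bar u}\le0$.
\end{proof}

\subsection{Directional derivatives and B-stationarity}
Set
\[
 \tau=\norm H^{-1},\qquad M=\varsigma(I-\tau H)\varsigma,\qquad
 L=-\tau\varsigma Q,\qquad \hat g=\varsigma g .
\]
Then $M$ is self-adjoint and $\kappa:=\norm M\le1-\tau\sigma<1$. For a measurable
partition $P=(P_1,P_2,P_3)$ of $\Omega$, let $\pi_P(s)$ equal $s$ on $P_1$, $0$ on
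$P_2$, and $s^+$ on $P_3$. For $h\in\R^n$, the contraction principle gives a unique
solution $s=s_h^P\in U$ of
\begin{equation}\label{eq:lin}
 s=Lh+M\pi_P(s).
\end{equation}
It is Lipschitz and positively homogeneous in $h$, and so is
\[
 \psi_P(h)=r\cdot h+\inner{\hat g}{\pi_P(s^P_h)} .
\]
We write $\bar P=(I^0,I^s,\Bi)$. Part (i) below is classical in substance \cite{Hx}.

\begin{proposition}[First and repeated linearization]\label{prop:lin}
\hfill
\begin{enumerate}[label=\textup{(\roman*)}]
\item If $t_k\downarrow0$, $h_k\to h$ and $x_k=\bar x+t_kh_k\in\Xad$, then
$(J(x_k)-J(\bar x))/t_k\to\psi_{\bar P}(h)$.
\item Given $P$ and $h_0\in\R^n$, let $s_0=s^P_{h_0}$ and
\[
 P'=\bigl(P_1\cup(P_3\cap\{s_0>0\}),\ P_2\cup(P_3\cap\{s_0<0\}),\ P_3\cap\{s_0=0\}\bigr).
\]
Then $(\psi_P(h_0+th)-\psi_P(h_0))/t\to\psi_{P'}(h)$ as $t\downarrow0$, for all
$h\in\R^n$.
\end{enumerate}
\end{proposition}

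\begin{proof}
Suppose that $\pi_k:U\to U$ are nonexpansive, that $\pi_k(s)\to\pi_P(s)$ for every
$s\in U$, and that $s_k=Lh+M\pi_k(s_k)+e_k$ with $e_k\to0$. Subtracting
\eqref{eq:lin} gives
\[
 (1-\kappa)\norm{s_k-s_h^P}\le\norm{\pi_k(s_h^P)-\pi_P(s_h^P)}+\norm{e_k}\to0,
\]
and hence $\pi_k(s_k)\to\pi_P(s^P_h)$. We use this observation twice.

(i) Let $u_k=u_{x_k}$ and
\[
 s_k=\frac{\varsigma}{t_k}\bigl(u_k-\tau\Gamma(x_k,u_k)-\bar u-\tau\bar\lambda\bigr),
 \qquad
 \pi_k(s)=\frac{\varsigma}{t_k}
 \bigl(\proj_{\Uad}(\bar u+\tau\bar\lambda+t_k\varsigma s)-\bar u\bigr).
\]
Inspection of $I^0$, $I^s$ and $\Bi$ shows that $\pi_k(s)\to\pi_{\bar P}(s)$ pointwise.
Since $|\pi_k(s)|\le|s|$, the convergence also holds in $U$. From
$u_k=\proj_{\Uad}(u_k-\tau\Gamma(x_k,u_k))$ we get
$\pi_k(s_k)=\varsigma(u_k-\bar u)/t_k$, which is bounded by Lemma~\ref{lem:stab}.
Differentiability of $\Gamma$ now yields $s_k=Lh+M\pi_k(s_k)+o(1)$. Therefore
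$(u_k-\bar u)/t_k\to\varsigma\pi_{\bar P}(s_h^{\bar P})$, and the chain rule gives (i).

(ii) For $t_k\downarrow0$, take $s_k=(s^P_{h_0+t_kh}-s_0)/t_k$ and
$\pi_k(s)=(\pi_P(s_0+t_ks)-\pi_P(s_0))/t_k$. Then $s_k=Lh+M\pi_k(s_k)$, and
$\pi_k(s)\to\pi_{P'}(s)$ by dominated convergence. Apply the observation to $P'$.
\end{proof}

We write $J'(\bar x;h)=\psi_{\bar P}(h)$ for $h\in\Cc$, and call $\bar x$
\emph{B-stationary} if $J'(\bar x;h)\ge0$ for all $h\in\Cc$. By Lemma~\ref{lem:stab}
and Proposition~\ref{prop:lin}(i), every local minimizer of \eqref{eq:IOC} is
B-stationary.

\section{A Bang-Bang Principle for Multipliers}\label{sec:bb}

For $\omega\in U$ put
\[
 \zeta[\omega]=\hat g+M\omega-\omega .
\]
In Section~\ref{sec:main}, the pair $(\omega,\zeta[\omega])$ will be a rescaling of
$(w,\xi)$. If $\omega\,\zeta[\omega]\ge0$, then $|\omega|\le|\hat g+M\omega|$, and so
\begin{equation}\label{eq:bound}
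 \norm\omega\le\norm{\hat g+M\omega}\le\frac{\norm{\hat g}}{1-\kappa}.
\end{equation}
The next theorem makes the product vanish. It preserves finitely many linear
functionals and, at each point, the weak sign of one factor of our choice. The only
property of $M$ that it uses is $\norm M<1$.

\begin{theorem}[Bang-bang principle]\label{thm:bb}
Let $\ell\in\Lc(U,\R^N)$ and let $\Omega_1\subset\Omega$ be measurable. Define
$\alpha[\omega]=\omega$ on $\Omega_1$ and $\alpha[\omega]=\zeta[\omega]$ on
$\Omega\setminus\Omega_1$. If $\omega_0\in U$ satisfies
$\omega_0\,\zeta[\omega_0]\ge0$, then there is $\omega\in U$ with
\[
 \ell\omega=\ell\omega_0,\qquad \omega\,\zeta[\omega]=0,\qquad
 \alpha[\omega]\in[0,\infty)\,\alpha[\omega_0]\quad\text{a.e.}
\]
\end{theorem}

\begin{proof}
\emph{Step 1: an extreme point.} Let
\[
 W=\{\omega\in U:\ \ell\omega=\ell\omega_0,\ \ \omega\,\zeta[\omega]\ge0,\ \
 \alpha[\omega]\in[0,\infty)\,\alpha[\omega_0]\text{ a.e.}\}.
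\]
This set contains $\omega_0$ and is bounded by \eqref{eq:bound}. It is norm closed, as
one sees by passing to a.e.\ convergent subsequences. By
Theorem~\ref{thm:classical}(i), there are $v\in U$ and a point $\omega\in W$ that
maximizes $\norm{\cdot-v}$ over $W$. The parallelogram law gives
\begin{equation}\label{eq:extreme}
 \omega+\delta\in W\ \text{ and }\ \omega-\delta\in W\quad\Longrightarrow\quad\delta=0 .
\end{equation}
Let $\gamma[\omega']=\omega'+\zeta[\omega']-\alpha[\omega']$ denote the other factor, so
that $\alpha[\omega']\gamma[\omega']=\omega'\zeta[\omega']$ for all $\omega'\in U$.
Write $\alpha=\alpha[\omega]$ and $\gamma=\gamma[\omega]$. It remains to show that
$\alpha\gamma=0$.

Suppose not. Then, for some $\varepsilon>0$, the set
$\{|\alpha|\ge\varepsilon,\ |\gamma|\ge\varepsilon\}$ has positive measure. Since there
are no atoms, it contains disjoint sets $\Delta_0,\dots,\Delta_N$ of positive measure.
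For $p$ in the unit sphere $\mathbb S^N\subset\R^{N+1}$, put
$f_p=\varepsilon\sum_ip_i\chi_{\Delta_i}$. Then
\begin{equation}\label{eq:fp}
 \norm{f_p}>0,\qquad |f_p|\le\min\{|\alpha|,|\gamma|\}.
\end{equation}

\emph{Step 2: an odd family of perturbations.} Let $\clip$ be the pointwise projection
onto $[-|\alpha|,|\alpha|]$, and consider the equation
\begin{equation}\label{eq:delta}
 \delta=\begin{cases}
 \clip(M\delta+f_p)&\text{on }\Omega_1,\\
 M\delta-\clip(M\delta+f_p)&\text{on }\Omega\setminus\Omega_1 .
 \end{cases}
\end{equation}
The function $\clip$ is nondecreasing and $1$-Lipschitz. Hence both expressions on the
right are pointwise $1$-Lipschitz in $M\delta$ and in $f_p$. As $\norm M<1$, equation
\eqref{eq:delta} has a unique solution $\delta_p\in U$, and $p\mapsto\delta_p$ is
continuous. Since $\clip$ is odd, uniqueness gives $\delta_{-p}=-\delta_p$. Moreover
$\delta_p\neq0$: otherwise \eqref{eq:delta} would give $\clip(f_p)=0$, whereas
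$\clip(f_p)=f_p\ne0$ by \eqref{eq:fp}.

\emph{Step 3: the pointwise conditions are preserved.} Put
$c=\clip(M\delta_p+f_p)$. On both parts of $\Omega$, equation \eqref{eq:delta} gives
\[
 \alpha[\omega+\delta_p]=\alpha+c,\qquad
 \gamma[\omega+\delta_p]=\gamma+M\delta_p-c .
\]
Since $|c|\le|\alpha|$, we have
$\alpha+c\in[0,2]\,\alpha\subset[0,\infty)\,\alpha[\omega_0]$.

Consider a point where $\alpha+c>0$. There $\alpha>0$, so $\gamma\ge0$. Also
$c>-|\alpha|$, so the lower cut-off is inactive and $c\le M\delta_p+f_p$. By
\eqref{eq:fp},
\[
 \gamma+M\delta_p-c\ge\gamma-f_p\ge0 .
\]
Where $\alpha+c<0$, the same argument with reversed signs gives
$\gamma+M\delta_p-c\le0$. Thus $\omega+\delta_p$ satisfies both pointwise conditions in
the definition of $W$, for every $p\in\mathbb S^N$.

\emph{Step 4: the linear conditions.} The map $p\mapsto\ell\delta_p$ from $\mathbb S^N$
to $\R^N$ is continuous and odd. By Theorem~\ref{thm:classical}(ii) it has a zero $p$.
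Then $\omega+\delta_p$ and $\omega-\delta_p=\omega+\delta_{-p}$ both lie in $W$, which
contradicts \eqref{eq:extreme}.
\end{proof}

\section{Pure Stationarity, Scholtes Relaxation, and a Scalar Example}\label{sec:main}

\subsection{The multiplier system}

\begin{definition}[Multipliers]\label{def:mult}
A \emph{multiplier} at $\bar x$ is a triple $(z,w,\xi)\in\R^n\times U\times U$ with
\begin{gather}
 r+z+Q^*w=0,\qquad g+Hw+\xi=0,\qquad z\in N_{\Xad}(\bar x),\label{eq:sys}\\
 \xi=0\ \text{on }I^0,\qquad w=0\ \text{on }I^s.\label{eq:zero}
\end{gather}
It is called
\begin{itemize}
\item a \emph{C-multiplier} if $\xi w\ge0$ on $\Bi$;
\item an \emph{M-multiplier} if, at a.e.\ point of $\Bi$, either $\xi w=0$ or both
$\varsigma\xi<0$ and $\varsigma w<0$;
\item \emph{pure} if $\xi w=0$ on $\Bi$;
\item \emph{strong} if $\varsigma\xi\le0$ and $\varsigma w\le0$ on $\Bi$;
\item \emph{$E$-oriented}, for a measurable $E\subset\Bi$, if $\varsigma\xi\le0$ on $E$
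and $\varsigma w\le0$ on $\Bi\setminus E$.
\end{itemize}
The point $\bar x$ is C-, M-, purely or strongly stationary if it has a multiplier of
the corresponding kind.
\end{definition}

Pure multipliers are M-multipliers, and M-multipliers are C-multipliers. The conditions
for a C-multiplier are those of \cite[Definition~1]{YW} after elimination of the
linearized state $\bar\mu=Sw$ and the upper-level adjoint state $\bar\eta$, both of
which are uniquely determined by $w$. The only difference is that we require $w=0$ on
all of $\{u_a=u_b\}$, where the control is fixed.

Two of our statements use the following condition at $\bar x$:
\begin{equation}\tag{K}\label{eq:K}
 H-\phi I\ \text{ is compact for some }\phi\in L^\infty(\Omega)\text{ with }\phi\ge0 .
\end{equation}
It holds with $\phi=\sigma$ if each feature is the restriction of a $C^2$ function on
$C([0,T];\R^d)$, because $Y$ embeds compactly into that space. This covers smooth
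running and terminal state costs, including the two-agent model of \cite{YW}.

\subsection{Pure stationarity}

\begin{theorem}[Main theorem]\label{thm:main}
Let Assumptions~\ref{ass:low} and~\ref{ass:up} hold, and let $\bar x\in\Xad$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item For every C-multiplier there is a pure multiplier with the same $z$. If the former
is $E$-oriented, the latter can be chosen $E$-oriented. In particular, C-, M- and pure
stationarity are equivalent.
\item If $\bar x$ is B-stationary, in particular if $(\bar x,\bar y,\bar u)$ is a local
minimizer of \eqref{eq:IOC}, then $\bar x$ has a pure multiplier.
\item If $\bar x$ has an $E$-oriented pure multiplier for every measurable
$E\subset\Bi$, then it is B-stationary. The converse holds under \eqref{eq:K}. It also
holds without \eqref{eq:K} if $J'(\bar x;h)>0$ for all $h\in\Cc\setminus\{0\}$.
\end{enumerate}
\end{theorem}

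We prepare the proof by rescaling. Put $G(\omega)=r+L^*\omega$. For a partition $P$ and
a measurable $E\subset P_3$, let
\begin{align*}
 W_P&=\{\omega\in U:\ \zeta[\omega]=0\text{ on }P_1,\ \ \omega=0\text{ on }P_2,\ \
 \omega\,\zeta[\omega]\ge0\},\\
 W_P^E&=\{\omega\in W_P:\ \zeta[\omega]\ge0\text{ on }E,\ \
 \omega\ge0\text{ on }P_3\setminus E\}.
\end{align*}
The solutions of the two equations in \eqref{eq:sys} are exactly the triples
\begin{equation}\label{eq:scale}
 z=-G(\omega),\qquad w=-\tau\varsigma\omega,\qquad \xi=-\varsigma\zeta[\omega],
 \qquad\omega\in U .
\end{equation}
Such a triple is a C-multiplier if and only if $\omega\in W_{\bar P}$ and
$G(\omega)\cdot h\ge0$ for all $h\in\Cc$. It is then $E$-oriented if and only if
$\omega\in W^E_{\bar P}$.

\begin{lemma}[Duality identity]\label{lem:dual}
For $\omega\in W_P$, $h\in\R^n$ and $s=s_h^P$,
\begin{equation}\label{eq:dual}
 \psi_P(h)=G(\omega)\cdot h+\int_{P_3}\bigl(\omega s^-+\zeta[\omega]s^+\bigr).
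\end{equation}
\end{lemma}

\begin{proof}
Write $\zeta=\zeta[\omega]$. From $\hat g=\omega+\zeta-M\omega$, $M=M^*$ and
\eqref{eq:lin}, we get
\[
 \inner{\hat g}{\pi_P(s)}
 =\inner{\omega}{Lh}+\int_\Omega\bigl(\omega(\pi_P(s)-s)+\zeta\pi_P(s)\bigr).
\]
The integrand vanishes on $P_1\cup P_2$ and equals $\omega s^-+\zeta s^+$ on $P_3$.
\end{proof}

\begin{lemma}[Oriented approximate multipliers]\label{lem:approx}
Let $\psi_P\ge0$ on a closed convex cone $\Kc\subset\R^n$, and let $E\subset P_3$ be
measurable. Then there are $C\ge0$ and a bounded sequence $\omega_k\in W_P^E$ with
\[
 G(\omega_k)\cdot h\ge-\frac Ck\,|h|\qquad\text{for all }h\in\Kc .
\]
If $\psi_P>0$ on $\Kc\setminus\{0\}$, then for large $k$ one has
$G(\omega_k)\cdot h\ge0$ for all $h\in\Kc$.
\end{lemma}

\begin{proof}
For $h\in\R^n$, put $s=s_h^P$ and $\theta_h=\min\{s^+,1\}$. Define $\Theta_h:U\to U$ by
\[
 \Theta_h(q)=q\ \text{on }P_1,\qquad \Theta_h(q)=0\ \text{on }P_2,\qquad
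 \Theta_h(q)=\theta_hq^+-\chi_Eq^-\ \text{on }P_3 .
\]
This map is nonexpansive, so $\omega=\Theta_h(\hat g+M\omega)$ has a unique solution
$\omega(h)$. Let $q=\hat g+M\omega(h)$. Then $\zeta[\omega(h)]=q-\omega(h)$ vanishes on
$P_1$, and on $P_3$ we have
\[
 \omega(h)=\theta_hq^+-\chi_Eq^-,\qquad
 \zeta[\omega(h)]=(1-\theta_h)q^+-(1-\chi_E)q^- .
\]
Hence $\omega(h)\in W^E_P$, and \eqref{eq:bound} applies. The map $h\mapsto\omega(h)$
is continuous. Indeed,
\[
 (1-\kappa)\norm{\omega(h')-\omega(h)}\le\norm{(\theta_{h'}-\theta_h)q^+},
\]
and $\theta_{h'}\to\theta_h$ boundedly and in measure as $h'\to h$.

Since $\theta_hs^-=0$ and $(1-\theta_h)s^+\le\frac14$, the integrand in \eqref{eq:dual}
for $\omega=\omega(h)$ is at most $q^+/4$. Thus the continuous vector field
$V(h)=G(\omega(h))$ satisfies
\[
 V(h)\cdot h\ge\psi_P(h)-C,\qquad C=\frac{|\Omega|^{1/2}\norm{\hat g}}{4(1-\kappa)} .
\]
Let $\Kc_k=\{h\in\Kc:|h|\le k\}$. By Theorem~\ref{thm:classical}(iii) there is
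$h_k\in\Kc_k$ with
\begin{equation}\label{eq:vi}
 V(h_k)\cdot h\ge V(h_k)\cdot h_k\ge\psi_P(h_k)-C\qquad\text{for all }h\in\Kc_k .
\end{equation}
As $\psi_P(h_k)\ge0$, the first claim follows for $\omega_k=\omega(h_k)$ by scaling
$h$.

If $\psi_P>0$ on $\Kc\setminus\{0\}$, then $\psi_P(h)\ge c|h|$ on $\Kc$ for some $c>0$.
Taking $h=0$ in \eqref{eq:vi} gives $|h_k|\le C/c$. For $k>C/c$ and $h\in\Kc$, we may
therefore test \eqref{eq:vi} with $h_k+th$ for small $t>0$. This gives
$V(h_k)\cdot h\ge0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Step 1: proof of (a).} Let $\omega_0$ correspond to the given C-multiplier
through \eqref{eq:scale}. If no orientation is given, take $E=\varnothing$. Apply
Theorem~\ref{thm:bb} with
\[
 \ell=L^*,\qquad \Omega_1=I^s\cup(\Bi\setminus E).
\]
The resulting $\omega$ satisfies $G(\omega)=G(\omega_0)$ and
$\omega\,\zeta[\omega]=0$. On $I^s\cup(\Bi\setminus E)$ it is pointwise a nonnegative
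multiple of $\omega_0$. On $I^0\cup E$, the function $\zeta[\omega]$ is pointwise a
nonnegative multiple of $\zeta[\omega_0]$. So \eqref{eq:zero} and the orientation, if
present, are preserved.

\emph{Step 2: proof of (b).} By (a), it suffices to prove the following claim and to
apply it to $\bar P$ and $\Cc$.
\begin{quote}
If $P$ is a partition and $\psi_P\ge0$ on a closed convex cone $\Kc$, then some
$\omega\in W_P$ satisfies $G(\omega)\cdot h\ge0$ for all $h\in\Kc$.
\end{quote}
We use induction on $\dim\operatorname{span}\Kc$. If $\psi_P>0$ on
$\Kc\setminus\{0\}$, which includes the case $\Kc=\{0\}$, the claim follows from
Lemma~\ref{lem:approx}.

Otherwise, choose $h_0\in\Kc$ with $|h_0|=1$ and $\psi_P(h_0)=0$. Let $s_0$ and $P'$ be
as in Proposition~\ref{prop:lin}(ii). For $h\in\Kc$ put $h'=h-(h\cdot h_0)h_0$, and let
$\Kc'$ be the closure of the set of all such $h'$. This is a closed convex cone in
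$(\operatorname{span}\Kc)\cap h_0^\perp$, so its span has smaller dimension. For small
$t>0$,
\[
 h_0+th'=(1-t\,h\cdot h_0)h_0+th\in\Kc .
\]
Hence $\psi_{P'}(h')\ge0$ by Proposition~\ref{prop:lin}(ii), and $\psi_{P'}\ge0$ on
$\Kc'$ by continuity. The induction hypothesis gives $\omega\in W_{P'}\subset W_P$ with
$G(\omega)\cdot h'\ge0$ for all $h'\in\Kc'$.

By the definition of $P'$, we have $\zeta[\omega]=0$ on $P_3\cap\{s_0>0\}$ and
$\omega=0$ on $P_3\cap\{s_0<0\}$. So \eqref{eq:dual}, applied to $P$ and $h_0$, gives
$G(\omega)\cdot h_0=\psi_P(h_0)=0$. Therefore
$G(\omega)\cdot h=G(\omega)\cdot h'\ge0$ for all $h\in\Kc$.

\emph{Step 3: sufficiency in (c).} Given $h\in\Cc$, let
$E=\Bi\cap\{s_h^{\bar P}>0\}$ and take an $E$-oriented pure multiplier. All terms on the
right of \eqref{eq:dual} are then nonnegative, so $J'(\bar x;h)\ge0$.

\emph{Step 4: necessity in (c).} Let $\bar x$ be B-stationary and fix $E$. By (a), we
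only need an $E$-oriented C-multiplier. Take $\omega_k$ from Lemma~\ref{lem:approx} for
$\bar P$, $\Cc$ and $E$. If $J'(\bar x;\cdot)>0$ on $\Cc\setminus\{0\}$, then
$\omega_k$ gives such a multiplier for large $k$.

Under \eqref{eq:K}, pass to a subsequence with $\omega_k\rightharpoonup\omega$. Then
$G(\omega)\cdot h\ge0$ on $\Cc$. The conditions \eqref{eq:zero} and the orientation
define a closed convex set, so they hold in the limit. The inequality $\xi w\ge0$ holds
in the limit by Lemma~\ref{lem:weak}.
\end{proof}

For measurable $D\subset\Omega$, let $H_D^{-1}g$ denote the unique $v\in U$ with $v=0$
outside $D$ and $Hv=g$ on $D$. It exists because $H\ge\sigma I$.

\begin{corollary}[Active-set form]\label{cor:active}
At every local minimizer of \eqref{eq:IOC} there is a measurable set $D$ with
$I^0\subset D\subset I^0\cup\Bi$ and
\[
 0\in r-Q^*H_D^{-1}g+N_{\Xad}(\bar x).
\]
\end{corollary}

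\begin{proof}
Take a pure multiplier and $D=I^0\cup\{w\ne0\}$. Then $w=0$ outside $D$ and $\xi=0$ on
$D$, so $w=-H_D^{-1}g$.
\end{proof}

When $\Bi$ is null, $r-Q^*H_{I^0}^{-1}g$ is the gradient of $J$. So the classical
gradient condition remains valid at a degenerate minimizer once a suitable part of $\Bi$
is declared inactive. No convex hull or closure is needed.

\begin{remark}[Scope]
By part (a), purity restricts the multiplier but selects the same points as
C-stationarity. It is part (c) that selects fewer points. We do not know whether
\eqref{eq:K} can be omitted there in all cases. The proofs use the state equation only
through $S\in\Lc(U,Y)$, and the space $\Omega$ only through its finite nonatomic
measure. They therefore apply without change to linear PDE lower levels with a Hilbert
state space.
\end{remark}

\subsection{Scholtes relaxation}
Put $a=u-u_a$, $b=u_b-u$ and $\lambda=\lambda^b-\lambda^a$. For $\varepsilon>0$, the
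Scholtes relaxation minimizes $F(x,\Sop u,u)$ over $x\in\Xad$ and
$u,\lambda^a,\lambda^b\in U$ subject to
\[
 \Gamma(x,u)+\lambda=0,\qquad a,b,\lambda^a,\lambda^b\ge0,\qquad
 a\lambda^a\le\varepsilon,\qquad b\lambda^b\le\varepsilon .
\]
A feasible point is a \emph{KKT point} if there are $(z,w,\xi)\in\R^n\times U\times U$
and measurable functions $\rho^a,\rho^b,\nu^a,\nu^b\ge0$ such that \eqref{eq:sys}
holds, with the data \eqref{eq:data} and the normal cone evaluated at $(x,u)$, and
\begin{equation}\label{eq:kkt}
\begin{gathered}
 \xi=\rho^a\lambda^a-\rho^b\lambda^b-\nu^a+\nu^b,\qquad -\rho^bb\le w\le\rho^aa,\\
 \lambda^a(\rho^aa-w)=\lambda^b(\rho^bb+w)=\nu^aa=\nu^bb=0,\\
 \rho^a(a\lambda^a-\varepsilon)=\rho^b(b\lambda^b-\varepsilon)=0 .
\end{gathered}
\end{equation}

\begin{theorem}[Pure stationarity of relaxation limits]\label{thm:scholtes}
Let $(x_k,u_k,\lambda_k^a,\lambda_k^b)$ be KKT points for $\varepsilon_k\downarrow0$,
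with $x_k\to\bar x$. Then $u_k\to\bar u$, the sequence $(z_k,w_k,\xi_k)$ is bounded,
and each of its weak accumulation points $(z,w,\xi)$ is a multiplier at $\bar x$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item Under \eqref{eq:K}, $(z,w,\xi)$ is a C-multiplier. Hence $\bar x$ is purely
stationary, and in particular M-stationary.
\item If $\rho_k^a$ and $\rho_k^b$ are bounded in $L^2$, then $(z,w,\xi)$ is strong.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Step 1: primal convergence.} Since $u_k-\bar u\le a_k$ and $\bar u-u_k\le b_k$,
\[
 \inner{\Gamma(x_k,u_k)}{u_k-\bar u}\le\int_\Omega(a_k\lambda_k^a+b_k\lambda_k^b)
 \le2|\Omega|\varepsilon_k .
\]
Lemma~\ref{lem:stab} gives $u_k\to\bar u$. Thus $\lambda_k\to\bar\lambda$, and the data
$H_k,Q_k,r_k,g_k$ at $(x_k,u_k)$ converge in norm to $H,Q,r,g$.

\emph{Step 2: pointwise relations.} We omit the index $k$. Where $\rho^a>0$, system
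\eqref{eq:kkt} gives $a\lambda^a=\varepsilon$, hence $\nu^a=0$ and $w=\rho^aa>0$. This
forces $\lambda^b=0$, hence $\rho^b=0$ and $\xi=\rho^a\lambda^a+\nu^b$. The case
$\rho^b>0$ is symmetric. Where $\rho^a=\rho^b=0$, we have $w=0$ and $\xi=\nu^b-\nu^a$.
With $\rho=\rho^a+\rho^b$, we obtain in all cases
\begin{gather}
 \xi w\ge\varepsilon\rho^2,\qquad |\lambda w|=\varepsilon\rho,\qquad
 |ab\,\xi|\le(u_b-u_a)\varepsilon\rho,\label{eq:pw1}\\
 w\le\rho a,\qquad b\,\xi\le b\rho|\lambda| .\label{eq:pw2}
\end{gather}

\emph{Step 3: weak limits.} Testing $g_k+H_kw_k+\xi_k=0$ with $w_k$ and using
\eqref{eq:pw1} gives
\[
 \sigma\norm{w_k}^2+\varepsilon_k\norm{\rho_k}^2\le\norm{g_k}\norm{w_k}.
\]
So $w_k$ is bounded and $\varepsilon_k\rho_k\to0$ in $U$. By \eqref{eq:sys}, $\xi_k$
and $z_k$ are bounded as well. Along a weakly convergent subsequence, \eqref{eq:sys}
passes to the limit, and \eqref{eq:pw1} yields
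\[
 \bar\lambda w=0,\qquad(\bar u-u_a)(u_b-\bar u)\xi=0 .
\]
On $\{u_a=u_b\}$ we have $a_k=b_k=0$, so $w_k=0$. This proves \eqref{eq:zero}.

\emph{Step 4: the biactive set.} Under \eqref{eq:K}, apply Lemma~\ref{lem:weak} with
$\tilde g_k=g_k+(H_k-H)w_k$ to get $\xi w\ge0$. Theorem~\ref{thm:main}(a) then gives
(a).

For (b), note that $a_k\to0$ and $\lambda_k\to0$ in $L^2$ on $\Bi\cap\{\bar u=u_a\}$.
On this set the right-hand sides in \eqref{eq:pw2} tend to zero in $L^1$, so $w\le0$
and $\xi\le0$ there. The upper bound is symmetric.
\end{proof}

\begin{remark}
Assumption~5 of \cite{YW} includes an $L^2$ bound on $\rho_k^a$ and $\rho_k^b$. If its
relaxed KKT system is read as the standard system \eqref{eq:kkt}, part (b) shows that
the assumption can hold only at strongly stationary points. It then fails at the global
minimizer in the next example.
\end{remark}

\subsection{Sharpness in a scalar case}
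Let $n=d=m=1$ and $T=\sigma=1$, and take
\[
 \dot y=u,\quad y(0)=0,\quad 1\le u\le2,\quad j(y)=\tfrac12(y(1)-2)^2,\quad\Xad=[0,2].
\]
Let $g_0=5$ on $(0,\frac12)$ and $g_0=-1$ on $(\frac12,1)$. With
$y^{\mathrm{obs}}(t)=t$, consider the tracking objectives
\[
 F_\pm(x,y,u)=\tfrac12\norm{y-y^{\mathrm{obs}}}_{L^2}^2
 +\tfrac12\norm{u-1\pm g_0}^2\mp\tfrac x2 .
\]
These data satisfy Assumptions~1--4 of \cite{YW} and \eqref{eq:K}.

\begin{proposition}[Sharpness]\label{prop:example}
At $\bar x=1$ one has $\Bi=(0,1)$, and the following hold.
\begin{enumerate}[label=\textup{(\roman*)}]
\item For $F_+$, the point $\bar x$ is the unique global minimizer, and it is not
strongly stationary. For $E=\varnothing$ and for $E=\Bi$, every $E$-oriented pure
multiplier takes values in each of the three admissible open half-axes on a set of
positive measure.
\item For $F_-$, the point $\bar x$ is purely stationary but not B-stationary.
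\item Restrict the controls to be constant on each of $2^k$ equal cells, $k\ge1$. For
$F_+$, the point $\bar x$ remains the global minimizer but has no pure multiplier. For
$F_-$ and $k=1$, it is C-stationary but not M-stationary.
\end{enumerate}
\end{proposition}

\begin{proof}
Here $\Gamma(x,u)=u+x(\int_0^1u-2)$, so $u_x$ is the constant $1+e$ with
$e=(x-1)^+/(x+1)$. Hence $\bar u=1$, $\bar\lambda=0$, $\varsigma=1$, and
\[
 J_\pm(x)-J_\pm(1)=\tfrac23e^2\pm\bigl(2e-\tfrac12(x-1)\bigr).
\]
The bracket is at least $|x-1|/6$ on $[0,2]$, and $J_\pm'(1;h)=\pm|h|/2$. Moreover
$Hw=w+\int_0^1w$ and $Q^*w=-\int_0^1w$. The multipliers for $F_+$ are therefore given
by $z=0$ and
\begin{equation}\label{eq:ex}
 \int_0^1w=-\tfrac12,\qquad w+\xi=-\tfrac92\ \text{on }(0,\tfrac12),\qquad
 w+\xi=\tfrac32\ \text{on }(\tfrac12,1).
\end{equation}
The multipliers for $F_-$ are their negatives.

(i) The last equation in \eqref{eq:ex} rules out a strong multiplier. Consider an
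$E$-oriented pure one. On $(\frac12,1)$ it has $(w,\xi)=(0,\frac32)$ if
$E=\varnothing$, and $(w,\xi)=(\frac32,0)$ if $E=\Bi$. The integral condition then
forces $(w,\xi)=(-\frac92,0)$ on a subset of $(0,\frac12)$ of measure $\frac19$ or
$\frac5{18}$, respectively. On the rest of $(0,\frac12)$ we have
$(w,\xi)=(0,-\frac92)$. Conversely, any subset of that measure gives such a multiplier.

(ii) Negate a multiplier from (i), and recall that $J_-'(1;h)=-|h|/2$.

(iii) The response $u_x$ is unchanged, and the discrete multipliers for $F_+$ are the
cellwise constant solutions of \eqref{eq:ex}. Suppose one is pure, with $w\neq0$ on
$N_1$ cells of the first half and $N_2$ cells of the second. Then $9N_1-3N_2=2^k$,
which is impossible modulo $3$.

For $F_-$ and two cells, the equations are $w_1+w_2=1$, $w_1+\xi_1=\frac92$ and
$w_2+\xi_2=-\frac32$. The choice $w=(1,0)$ gives a C-multiplier. An M-multiplier needs
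$w_1\in\{0,\frac92\}$, so $w_2\in\{1,-\frac72\}$. In both cases $\xi_2w_2<0$, a
contradiction.
\end{proof}

\appendix
\section{Auxiliary Facts}

\begin{theorem}[Classical results]\label{thm:classical}
\hfill
\begin{enumerate}[label=\textup{(\roman*)}]
\item \textup{(Edelstein \cite{Ede})} Let $W$ be a nonempty, closed and bounded subset of
a uniformly convex Banach space. The points $v$ for which $\norm{\cdot-v}$ attains its
supremum on $W$ form a dense set.
\item \textup{(Borsuk--Ulam \cite{Bor})} Every continuous odd map
$\mathbb S^N\to\R^N$ has a zero.
\item \textup{(Hartman--Stampacchia \cite{HS})} Let $Z\subset\R^n$ be nonempty, compact
and convex, and let $V:Z\to\R^n$ be continuous. Then some $\bar h\in Z$ satisfies
$V(\bar h)\cdot(h-\bar h)\ge0$ for all $h\in Z$.
\end{enumerate}
\end{theorem}

\begin{lemma}[Weak closedness of the product sign]\label{lem:weak}
Assume \eqref{eq:K}. If $w_k\rightharpoonup w$ and $\tilde g_k\to g$ in $U$, and
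$w_k(\tilde g_k+Hw_k)\le0$ a.e., then $w(g+Hw)\le0$ a.e.
\end{lemma}

\begin{proof}
Write $H=\phi I+H_0$ with $H_0$ compact, and let $A\subset\Omega$ be measurable. Then
$\int_Aw_k(\tilde g_k+H_0w_k)\to\int_Aw(g+H_0w)$, while
$\int_A\phi w^2\le\liminf_k\int_A\phi w_k^2$. Hence $\int_Aw(g+Hw)\le0$ for every $A$.
\end{proof}

\end{document}
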